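# Loss Functions for Top-k Error with Few Outputs: Constructions and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax loss is top-$k$ calibrated for all $k$ at once, but it uses one output per class. We ask how much of this property a convex loss can retain with only $d$ outputs when the number of classes is arbitrary. We construct one convex loss and one ranking rule whose excess top-$k$ error, in the limit of exact risk minimization, is at most $(1+o(1))(k+1)/d$ simultaneously for all $k=o(d)$. The bound does not depend on the number of classes. With enough classes, the constant $k+1$ is optimal whenever $k+1$ is a prime power, even among convex losses designed for that $k$ alone. For every other $k$, it is within $3\%$ of optimal. For a specific $k\ge2$, a second construction sharpens the bound to $(k+1)/(d-3k-1)$, against a lower bound of $(k+1)/(d+3)$ in the prime power case. In contrast, the worst-case excess error of a softmax with $d$ outputs tends to one as the number of classes grows.

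## 1. Introduction

Top-$k$ error is mostly used when the number of classes $m$ is large. Lapin, Hein and Schiele [1] proved that the softmax loss is top-$k$ calibrated for every $k$, so a single trained model serves all values of $k$. Their proof needs $m$ freely adjustable scores. With many classes, however, predictions are usually computed from a vector of much smaller dimension $d$.

Exact calibration cannot survive this restriction, since already for $k=1$ a convex loss needs $d\ge m-1$ [6]. We therefore study the *calibration defect*: the largest excess top-$k$ error that can remain after the surrogate risk has been minimized. We ask how small it can be for a given $k$, and whether one loss can be optimal for all small $k$ together.

**Related work.** Further top-$k$ calibrated losses include Bregman divergences [2], a polyhedral loss [3], and sparsemax and entmax [5]. Excess risk bounds for the softmax and related losses appear in [4]. These results use one score per class.

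Low-dimensional surrogates that are only approximately or partially consistent are studied in [7, 8, 9], and for the Jaccard measure in [10]. The usual construction estimates the mean of a label embedding, which is a linear sketch of the class probabilities. With the best known sketches [11, 17], this gives a top-$k$ defect of order $\sqrt{k\log(em/d)/d}$. We are not aware of a published bound for this problem that is independent of $m$.

Several of our ingredients have precedents. Locating frequent items by quantiles is standard for data streams [12]. Estimating one statistic given earlier ones is known as conditional elicitability [13]. The Borsuk–Ulam theorem was used to bound the dimension of convex learning problems in [14]. Our lower bounds use the generalized van Kampen–Flores theorem [15] and the subgradient argument of [6].

**Contributions.** Our main result, Theorem 2, extends the simultaneous calibration theorem of [1] to $d$ outputs. Theorem 1 shows that its leading constant is optimal when $k+1$ is a prime power, which includes $k=2,3,4,10$. Theorem 3 improves the lower-order term for a specific $k$. Table 1 gives an overview.

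Fixed quantiles easily give a defect of about $2k/d$. To reach $(k+1)/d$ for $k\ge2$, each output must depend on the earlier ones, and we show that a jointly convex loss can realize this dependence.

| Loss | Outputs | Top-$k$ defect | Range | Reference |
|---|---|---|---|---|
| Softmax | $m$ | $0$ | all $k$ | [1] |
| Softmax | $d$ | $\to1$ as $m\to\infty$ | fixed $k,d$ | Prop. 1 |
| Any convex loss | $d$ | $\ge\frac{k+1}{d+3}$ | $k+1$ a prime power, $k\le d$, $m>k(d+2)$ | Thm. 1 |
| New, one loss | $d$ | $\le\frac{k+1}{d-16K^{1/3}d^{2/3}}$ | all $k\le K<d/16^3$, any $m$ | Thm. 2 |
| New, specific $k$ | $d$ | $\le\frac{k+1}{d-3k-1}+\eta$ | $k\ge2$, $d\ge3k+2$, any $m$ and $\eta>0$ | Thm. 3 |

*Table 1. Overview of the results.*

## 2. Top-k Calibration with d Outputs

Let $\mathcal Y=\{1,\dots,m\}$, and let $\Delta$ be the probability simplex on $\mathcal Y$. We write $p(S)=\sum_{y\in S}p_y$, and $\sigma_k(p)$ for the sum of the $k\le m$ largest entries of $p$. We also use $t_+=\max\{t,0\}$ and $\kappa(t)=\min\{t_+,1\}$.

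A *convex loss with $d$ outputs* is a function $L:\mathcal Y\times\mathbb R^d\to[0,\infty)$ that is convex in its second argument. A *decoder* $\psi$ is a measurable map from $\mathbb R^d$ to rankings $\pi$ of $\mathcal Y$. Define

$$R(p,u)=\sum_y p_yL(y,u),\qquad R^*(p)=\inf_uR(p,u),\qquad \operatorname{reg}_k(p,\pi)=\sigma_k(p)-\sum_{j=1}^kp_{\pi_j}.$$

The last quantity is the top-$k$ error of $\pi$ minus the Bayes optimal top-$k$ error. We will use the elementary bound

$$\sigma_k(p)\le k\tau+\sum_y(p_y-\tau)_+\qquad(\tau\in\mathbb R).\tag{1}$$

### 2.1. Calibration Defect

**Definition 1.** The **top-$k$ defect** $\delta_k(L,\psi)$ is the supremum of $\limsup_n\operatorname{reg}_k(p,\psi(u_n))$ over all $p\in\Delta$ and all sequences with $R(p,u_n)\to R^*(p)$. Its infimum over convex losses with $d$ outputs and all decoders is denoted $\varepsilon_k(m,d)$.

Defect zero is top-$k$ calibration, in the sequential form of [2] with the tie-breaking rule fixed by $\psi$. The next lemma is a standard compactness argument (cf. [16]).

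**Lemma 1.** *For every $\eta>0$ there is $\gamma>0$ such that $R(p,u)-R^*(p)\le\gamma$ implies $\operatorname{reg}_k(p,\psi(u))\le\delta_k(L,\psi)+\eta$.*

*Proof.* If $p^n\to p$, then $p^n\ge(1-t_n)p$ entrywise for some $t_n\to0$. Since $L\ge0$, this makes $R^*$ lower semicontinuous. It is upper semicontinuous as an infimum of linear functions, hence continuous.

If the claim fails, take counterexamples $(p^n,u_n)$ for $\gamma=1/n$, and assume $p^n\to p$. Then $(1-t_n)R(p,u_n)\le R(p^n,u_n)\to R^*(p)$, so $(u_n)$ is a minimizing sequence for $p$. Replacing $p^n$ by $p$ changes $\operatorname{reg}_k$ by at most $2\|p^n-p\|_1$. This contradicts Definition 1. ∎

It follows that $\operatorname{reg}_k\le\delta_k+\eta+(R-R^*)/\gamma$ everywhere. Integrating over the inputs shows that, for any data distribution, predictors with vanishing excess surrogate risk have limiting excess top-$k$ error at most $\delta_k$.

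### 2.2. Softmax Loss with a Bottleneck

We first check whether the softmax loss can itself be compressed. Suppose it is applied to the scores $Eu+b$, where $E\in\mathbb R^{m\times d}$ and $b\in\mathbb R^m$.

**Proposition 1.** *Let $N\ge1$ be an integer and $m>k(2N(d+1))^{d+1}$. For every $E$, $b$ and decoder, this loss has top-$k$ defect at least $1-2/(N+1)$.*

*Proof.* The function $R(p,\cdot)-R^*(p)$ depends on $p$ only through $E^\top p$. Let $v_y=(E_y,1)$, where $E_y$ is the $y$-th row. Among these vectors, choose a basis of their span with maximal volume. By Cramer's rule, every $v_y$ has coordinates in $[-1,1]$. By pigeonhole, some $k+1$ labels $y_0,\dots,y_k$ have coordinate vectors in a common cube of side $1/(N(d+1))$.

Put unit mass on $y_i$, and add nonnegative masses on the basis labels so that the weighted sum of the $v_y$ is the upper corner of that cube. The added mass is at most $1/N$. The total mass does not depend on $i$, because every $v_y$ has last entry $1$.

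After normalization, we obtain distributions $p^i$ with the same $E^\top p^i$ and with $p^i_{y_i}\ge N/(N+1)$. Along a common minimizing sequence, some $y_i$ is missed infinitely often. The regret under $p^i$ is then at least $(N-1)/(N+1)$. ∎

### 2.3. Limits for All Convex Losses

We use the generalized van Kampen–Flores theorem of Sarkaria and Volovikov, in the form of [15, Theorem 6.3].

> Let $r\ge2$ be a prime power, $d\ge1$ and $m>(r-1)(d+2)$. For every continuous $f:\Delta\to\mathbb R^d$, there are $r$ points with the same image whose supports are pairwise disjoint and have size at most $\lceil(r-1)d/r\rceil+1$.

**Theorem 1.** *Let $1\le k\le d$.*

*(a) If $r>k$ is a prime power and $m>(r-1)(d+2)$, then*
$$\varepsilon_k(m,d)\ge\frac r{r-1}\cdot\frac k{d+3}.$$
*For $r=k+1$, the right side equals $(k+1)/(d+3)$.*

*(b) If $m>k+d$, then $\varepsilon_k(m,d)\ge\frac k{d+1}\big(1-\frac{k+d+1}m\big)$.*

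*Proof.* Fix $L$, $\psi$ and $\eta>0$. For $\lambda>0$, let $f(p)$ minimize $R(p,u)+\lambda\|u\|^2$. This minimizer is unique and uniformly bounded in $p$, so $f$ is continuous. The minimum value is continuous in $p$ and decreases to $R^*(p)$ as $\lambda\downarrow0$. By Dini's theorem, the convergence is uniform. For small $\lambda$, Lemma 1 therefore gives

$$\operatorname{reg}_k(p,\psi(f(p)))\le\delta_k(L,\psi)+\eta\qquad\text{for all }p.$$

(a) Apply the quoted theorem to $f$. The $r$ distributions receive the same $k<r$ guesses, so one support is missed entirely. Its size is at most

$$N=\Big\lceil\frac{(r-1)d}r\Big\rceil+1\le\frac{r-1}r(d+3).$$

The regret there is at least $\min\{1,k/N\}$. This is at least the stated bound, since $rk/(r-1)\le k+1<d+3$.

(b) Let $p$ be uniform, let $u=f(p)$, and let $S$ be the first $k$ labels of $\psi(u)$. There are subgradients $v_y$ of $L(y,\cdot)+\lambda\|\cdot\|^2$ at $u$ with $\sum_yv_y=0$. By Carathéodory's theorem, the mass outside $S$ can be moved to at most $d+1$ labels outside $S$ while preserving $\sum_yp_yv_y=0$. The resulting distribution still has image $u$. Its regret is at least $\frac k{d+1}(1-\frac km)-\frac km$.

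In both cases, let $\eta\to0$. ∎

With the smallest admissible $r$, the constant $rk/(r-1)$ falls short of $k+1$ by the fraction $\frac{r-1-k}{(k+1)(r-1)}$. This is at most $1/36$ for every $k$. For $k\ge17$, use a power of two in $(k,2k]$. The remaining nonzero cases, $k=5,9,11,13,14$, are checked directly.

## 3. Construction of the Losses

### 3.1. From Triangular Systems to Convex Losses

We will describe each loss through the equations that its minimizer should satisfy.

**Definition 2.** A **triangular system** on a box $U=\prod_{i=1}^d[0,T_i]$ consists of continuous functions $\varphi_i(y,\cdot):U\to\mathbb R$ such that each $\varphi_i(y,u)$

- depends only on $u_1,\dots,u_i$;
- is nondecreasing in $u_i$;
- is nonpositive at $u_i=0$ and nonnegative at $u_i=T_i$.

Write $\varphi_i(p,u)=\sum_yp_y\varphi_i(y,u)$. The **fiber** of $u$ is $\{p\in\Delta:\varphi(p,u)=0\}$. A label $y$ is **determined** at $u$ if $p_y$ is constant on this fiber.

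The dependence on earlier coordinates is arbitrary, provided it is continuous. Unused coordinates can be given the equation $u_i=0$.

**Lemma 2.** *Given a triangular system, suppose that each $u\in U$ has a ranking $\pi(u)$ with $\operatorname{reg}_k(p,\pi(u))\le\rho_k$ for all $k$ and all $p$ in the fiber of $u$. Then, for every $\eta>0$, there are a convex loss with $d$ outputs and a decoder such that $\delta_k\le\rho_k+\eta$ for all $k$.*

*Proof.* We first construct the decoder. For $v\in U$, let $C_v$ be the set of $p$ with $\operatorname{reg}_k(p,\pi(v))\ge\rho_k+\eta$ for some $k$. It is compact and misses the fiber of $v$. Hence $\|\varphi(p,u)\|_\infty$ is bounded away from zero for $p\in C_v$ and $u$ in a relatively open neighborhood of $v$.

Cover $U$ by finitely many such neighborhoods, and let $\psi(u)=\pi(v)$ for the first one containing $u$. Outside $U$, let $\psi$ be constant. For some $\gamma>0$,

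$$u\in U,\ \|\varphi(p,u)\|_\infty<\gamma\quad\Longrightarrow\quad\operatorname{reg}_k(p,\psi(u))<\rho_k+\eta\ \text{ for all }k.\tag{2}$$

Next, approximate $\varphi_i(y,\cdot)$ by a tensor-product Bernstein polynomial in $u_1,\dots,u_i$. This preserves monotonicity in $u_i$ and the two sign conditions. Adding a small positive multiple of $u_i-T_i/2$ gives a polynomial $\tilde\varphi_i$ with $|\tilde\varphi_i-\varphi_i|<\gamma/2$ and $\partial_i\tilde\varphi_i>0$ on $U$, and with strict signs on the two faces. Define

$$L(y,u)=\sum_{i=1}^d\lambda^i\int_0^{u_i}\tilde\varphi_i(y,u_1,\dots,u_{i-1},t)\,dt .$$

The $i$-th term does not involve later coordinates. Thus, uniformly on $U$ as $\lambda\downarrow0$,

$$\lambda^{-i}\partial_iL=\tilde\varphi_i+O(\lambda),\qquad\lambda^{-(i+j)/2}\partial_i\partial_jL=\mathbf 1_{i=j}\,\partial_i\tilde\varphi_i+O(\lambda^{1/2}).$$

For small $\lambda$, the second identity makes the Hessian of every $L(y,\cdot)$ positive definite on $U$. The first makes $\partial_iL$ negative at $u_i=0$ and positive at $u_i=T_i$. Therefore $R(p,\cdot)$ has a unique minimizer $u^*$ on $U$, and it lies in the interior. Stationarity gives $\|\varphi(p,u^*)\|_\infty<\gamma$ for every $p$.

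Extend $L(y,\cdot)$ to $\mathbb R^d$ as the maximum of its tangent planes at points of $U$. The extension is finite and convex, and it agrees with $L$ on $U$. The strict local minimizer $u^*$ is thus the unique global minimizer of $R(p,\cdot)$. In particular, $L$ is bounded below, and we add a constant to make it nonnegative. By convexity, every minimizing sequence converges to $u^*$, so it eventually satisfies (2). ∎

The simplest systems consist of quantiles. Fix a scale $M>0$, let $P=Mp$, and define

$$F(s)=\sum_yP_y\,\kappa(s-3y+2)+(s-3m)_+,\qquad b_y(s)=\kappa\big(\min\{s-3y+3,\ 3y-s\}\big).$$

We use two kinds of coordinates.

- A **cut** at level $\beta\ge0$ is a coordinate $s$ with equation $F(s)-\beta=0$.
- A **reading** with weights $w_y\in[0,1]$ is a coordinate $z$ with equation $z-\sum_yw_yP_y=0$.

Both equations are affine in $p$, and their values at the vertices of $\Delta$ define $\varphi_i(y,u)$. If the levels are bounded, and the levels and weights depend continuously on earlier coordinates, then Definition 2 holds on a sufficiently large cube.

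We say that $s$ *touches* $y$ if $b_y(s)>0$. Each $s$ touches at most one label. Let $Q_y=P_1+\dots+P_y$ and $I_y=(Q_{y-1},Q_y)$. Two facts follow from the definition of $F$.

**(Q1)** A cut whose level lies in $I_y$ has $b_y(s)=1$.

**(Q2)** A cut touching $y$ has level $Q_{y-1}+P_y\kappa(s-3y+2)\in[Q_{y-1},Q_y]$. Hence a label touched by two cuts with distinct levels is determined.

For example, take $M=d+1$ and levels $1,\dots,d$. Every label with $P_y>2$ is determined, and ranking these labels first by mass gives $\varepsilon_k\le2k/(d+1)$. The factor two comes from labels that straddle a single cut, whose mass can be anywhere between $0$ and $2$. Reading each of them would double the number of outputs. We will instead read them in groups, and adapt the group size to the masses observed.

### 3.2. One Loss for All Small k

**Theorem 2.** *Let $K\ge1$ be an integer and $d>16^3K$. For every $m$, there are a convex loss $L$ with $d$ outputs and a decoder $\psi$ such that*

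$$\delta_k(L,\psi)\le\frac{k+1}{d-16K^{1/3}d^{2/3}}\qquad\text{for all }k\le\min\{K,m\}.$$

*Proof.* Set $x=(K/d)^{1/3}<1/16$ and

$$G=\Big\lceil\frac1{2x}\Big\rceil,\qquad\Lambda=2K+11,\qquad T=\Big\lfloor\frac d{G+4}\Big\rfloor-G(\Lambda+1),\qquad M=G(T-G).$$

Then $9\le G\le9/(16x)$, and

$$M\ge d(1-4/G)-16KG^2\ge(1-14x)d>0.\tag{3}$$

The system has $T$ rounds of $G+4$ coordinates, followed by $V=G(G+4)(\Lambda+1)$ readings. This is at most $d$ coordinates in total. Each ranges over $[0,3m+GT]$. Let $\theta_g=1+1/g$ for $g\ge1$, and $\theta_0=\infty$.

**The plans.** For $1\le g\le G$, *plan $g$ with base $\alpha$* fills one round as follows.

1. Make two *end cuts* at levels $\alpha$ and $\alpha+G$. Make *inner cuts* at levels $\alpha+i\theta_g$ for all $i\ge1$ with $i\theta_g<G$.
2. For each end cut $s$, take a reading with weights $b_y(s)$.
3. Divide the inner cuts into consecutive *groups* of $g$, the last possibly smaller. For each group, take a reading with weights
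$$w_y=\sum_{i\text{ in the group}}\Big(b_y(s_i)-\sum_{j\ne i}b_y(s_j)\Big)_+ ,$$
where $j$ runs over all other cuts of the round.

For a fixed $y$, the term in parentheses is positive for at most one cut of the round, so $w_y\le1$. The *support* $\{y:w_y>0\}$ of a group has at most $g$ labels, and its mass is at least the reading. The number $n$ of inner cuts is less than $Gg/(g+1)$. Hence $n+\lceil n/g\rceil\le G$, and the plan fits in $G+4$ coordinates.

**Choosing the plan.** Round $t$ has a base $\alpha_t$ and a counter $c_t$, both initially zero. The *switch points* are $\Lambda,2\Lambda,\dots,(G-1)\Lambda$. Let $r_t$ be the distance from $c_t$ to the nearest switch point. Let $g_t$ be $G$ minus the number of switch points that are at most $c_t$.

If $r_t\ge1$, the round uses plan $g_t$. If $c_t=\ell\Lambda+\xi$ for a switch point $\ell\Lambda$ and $|\xi|<1$, it blends the equations of plans $G-\ell+1$ and $G-\ell$ coordinate by coordinate, with coefficients $(1-\xi)/2$ and $(1+\xi)/2$. Blending preserves the conditions of Definition 2.

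Let $z_t^*$ be the largest of the coordinates that plan $g_t$ assigns to group readings. Define

$$\lambda_t=\kappa(r_t-1),\qquad a_t=\lambda_t\,\kappa\big(1+G(z_t^*-\theta_{g_t-1})\big),\qquad\mu_t=1-\lambda_t+\lambda_t(z_t^*-\theta_{g_t-1})_+,$$

and update

$$\alpha_{t+1}=\alpha_t+G\lambda_t,\qquad c_{t+1}=c_t+a_t+4\kappa(3-r_t).$$

These are continuous functions of the coordinates, because $\lambda_t$ vanishes near every jump of $g_t$.

Call a round *active* if $\lambda_t>0$, and *regular* if $\lambda_t=1$. Active rounds use an unblended plan. A round that is not regular has $r_t<2$ and raises the counter by at least $4$. There is thus at most one such round per switch point, and the final base is at least $M$.

A regular round with $\mu_t>0$ has $a_t=1$ and $c_t<(G-1)\Lambda$. Altogether, at most $(G-1)(\Lambda+1)$ rounds have $\mu_t>0$.

**The final readings.** Let

$$\omega_y=\kappa\Big(\sum_t\mu_t\sum_{u_i\text{ in round }t}b_y(u_i)\Big).$$

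At most $V$ labels have $\omega_y>0$. Take readings with weights $\omega_y(y/m)^j$ for $j=0,\dots,V-1$. They form a Vandermonde system, so every label with $\omega_y>0$ is determined. This completes the triangular system.

Now fix $u$ with a nonempty fiber, and let $p$ be any point of that fiber. Let $g$ be the smallest plan used by an active round. Put $\theta=\theta_g$. Put $\theta'=\theta_{g-1}$ if $g\ge2$, and $\theta'=\theta$ if $g=1$. In either case, $\theta'-\theta\le1/2$. Call a group *critical* if it belongs to a regular round of plan $g$ and its reading lies in $(\theta,\theta']$.

**Claim 1.** *The supports of the groups in regular rounds are pairwise disjoint.*

Within one round, this was noted above. Suppose $y$ has positive weight in regular rounds $t<t'$. It is touched by an inner cut with level below $\alpha_t+G$, and by one with level above $\alpha_{t'}\ge\alpha_t+G$. By (Q2), $\alpha_t+G\in I_y$. By (Q1), the upper end cut of round $t$ has $b_y=1$. This forces the weight of $y$ in round $t$ to vanish, a contradiction.

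**Claim 2.** *Every undetermined label with $P_y>\theta$ has weight one in a critical group.*

The intervals $[\alpha_t,\alpha_t+G]$ of the active rounds cover $[0,M]$. Within each, consecutive levels are at most $\theta$ apart. Some level of an active round $t$ is therefore within $\theta/2$ of the midpoint of $I_y$, and so lies in $I_y$. Its cut has $b_y=1$.

Since $y$ is undetermined, this cut is not an end cut, no other cut of the round touches $y$, and $\mu_t=0$. Thus the round is regular, and $y$ has weight one in a group with reading $z\ge P_y>\theta_g$. We have $g_t\ge2$, since a group of plan $1$ would determine $y$. Now $\mu_t=0$ gives $z\le\theta_{g_t-1}$. Hence $g_t-1<g$, so $g_t=g$ and the group is critical.

Since $\theta'<2\theta$, the support of each critical group contains at most one such label. Its mass is at most the reading of the group.

**Claim 3.** *There are $2K$ sets, depending only on $u$, each with at most $g+1$ labels and $P$-mass at least $(g+1)(1/g-1/G)$. They are disjoint from each other and from the critical supports.*

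If $g=G$, take empty sets. Otherwise, let $\ell=G-g$. The counter has passed $\ell\Lambda$, and its increments are at most $5$. It therefore entered $[(\ell-1)\Lambda+3,\ \ell\Lambda-3]$ at a value below $(\ell-1)\Lambda+8$.

In this interval, rounds are regular, use plan $g+1$, and raise the counter by $a_t\le1$. At least $\Lambda-11=2K$ of them must have $a_t>0$. Each of these contains a group whose reading exceeds $\theta_g-1/G\ge(g+1)(1/g-1/G)$. Take the supports of these groups and apply Claim 1. We call them *reserve sets*.

**The ranking.** Let $H$ be the set of determined labels with $P_y>\theta$, and let $h=|H|$. Let $A_1,\dots,A_J$ be the critical supports that miss $H$, ordered so that their readings satisfy $z_1\ge\dots\ge z_J$. Rank the labels as follows:

1. the labels of $H$, by decreasing mass;
2. the sets $A_1,\dots,A_J$, one after another;
3. the reserve sets that miss $H$, one after another;
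4. all other labels.

This ranking depends only on $u$. Let $S$ be its first $k\le K$ labels. We show that

$$\sigma_k(P)-P(S)\le k+1+k/G.\tag{4}$$

If $k\le h$, every label in $S$ has mass above $\theta$. Every other label either has mass at most $\theta'$ or is no heavier than any label in $S$. The left side of (4) is then at most $k/2$.

Now let $k'=k-h>0$ and $\tau\in[\theta,\theta']$. For $y\in H$, we have $\tau+(P_y-\tau)_+\le P_y+\tau-\theta$. At most $h$ critical supports meet $H$, and the undetermined labels in each contribute at most $\theta'-\tau$ to the sum in (1). By Claim 2, inequality (1) gives

$$\sigma_k(P)\le P(H)+\frac h2+k'\tau+\sum_{i=1}^J(z_i-\tau)_+.\tag{5}$$

*Case $k'<Jg$.* Here $J\ge1$, so $g\ge2$. Let $j=\lfloor k'/g\rfloor<J$ and take $\tau=z_{j+1}$. The set $S$ contains $H,A_1,\dots,A_j$. By (5),

$$\sigma_k(P)-P(S)\le h/2+(k'-j)\theta'.$$

Since $k'+1\le(j+1)g$, we have $k'-j\le(k'+1)(g-1)/g=(k'+1)/\theta'$. The right side is thus at most $k+1$.

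*Case $k'=Jg+n$ with $n\ge0$.* More than $K$ reserve sets miss $H$, because $h<K$. The set $S$ contains $H$, all the $A_i$, and at least $\lfloor n/(g+1)\rfloor$ reserve sets. These reserve sets have total mass at least $n/g-1-k/G$. Taking $\tau=\theta$ in (5),

$$\sigma_k(P)-P(S)\le\frac h2+(k'-J)\Big(1+\frac1g\Big)-\frac ng+1+\frac kG=\frac h2+k'-\frac Jg+1+\frac kG .$$

This proves (4). Dividing by $M$ and using (3), the regret on every fiber is at most

$$\frac{k+1+k/G}M<\frac{(k+1)(1+2x)}{(1-14x)d}\le\frac{k+1}{(1-16x)d}.$$

Apply Lemma 2, with $\rho_k=1$ for $k>K$ and with $\eta$ small enough to fit within the strict inequality. ∎

### 3.3. A Loss for a Specific k

When $k$ is fixed in advance, the group size need not be adapted, and the overhead drops to $O(k)$ outputs. The idea is to count a straddling label again in the next interval. Mass that is counted twice slows the sweep, but it also identifies labels that are worth predicting.

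**Theorem 3.** *If $2\le k\le m$ and $d\ge3k+2$, then*

$$\varepsilon_k(m,d)\le\frac{k+1}{d-3k-1}.$$

*Proof.* Let $b=\lfloor(d+1)/(k+1)\rfloor\ge3$, so that $1/(b-2)\le(k+1)/(d-3k-1)$. Fix $\rho>1/(b-2)$. By Lemma 2, it suffices to find a triangular system with $(k+1)b-1$ coordinates and top-$k$ regret at most $\rho$ on every fiber.

**The system.** Label $y$ now occupies $[4y-4,4y]$, with local coordinate $s^y=s-4y+4$. Define

$$w_y(s,t)=(1-\kappa(s^y))\,\kappa(t^y-1)+(\kappa(s^y)-\kappa(s^y-2))\,\kappa(t^y-3),$$

$$A(s,t)=\sum_yp_yw_y(s,t)+(t-\max\{s,4m\})_+,\qquad C(s)=\sum_yp_y\kappa(s^y-2)+(s-4m)_+.$$

The weights are nondecreasing in $t$ and satisfy:

**(W1)** $0\le w_y(s,t)\le1-\kappa(s^y-2)$, with equality on the right if $t^y\ge4$.

**(W2)** $w_y(s,t)>0$ requires $s^y<1<t^y$ or $s^y<3<t^y$.

Set $s_0=z_0=0$. Block $j=1,\dots,b$ has $k$ *pointers* $s_i$, for $(j-1)k<i\le jk$, followed by one coordinate $z_j$ if $j<b$. The equations are

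$$A(s_{i-1},s_i)=\tau_j,\qquad z_j=C(s_{jk}),\qquad\text{where}\quad\tau_j=\frac{\rho+((j-1)\rho-z_{j-1})_+}k .$$

Since $0<\tau_j\le b\rho$, this is a triangular system for $s_i\in[0,4m+ib\rho]$ and $z_j\in[0,1+kb^2\rho]$.

Fix $u$ and a point $p$ in its fiber. By (W2), the pointers strictly increase. Let $D_j=j\rho-C(s_{jk})$. Then $D_0=0$ and $k\tau_j=\rho+(D_{j-1})_+$, so

$$D_j\le k\tau_j-\big(C(s_{jk})-C(s_{(j-1)k})\big).\tag{6}$$

**The sweep passes every label.** Let $s<t<t'$ be consecutive pointers. If $w_y(s,t)>0$, then $t^y>1$. It follows that $(t')^y>3$, since otherwise (W2) would give $A(t,t')=0$. With (W1), this yields $C(t')-C(s)\ge A(s,t)$.

Thus $C$ increases by at least $\lfloor k/2\rfloor\tau_j\ge k\tau_j/3$ over block $j$. By (6), $D_j\le\frac23(\rho+(D_{j-1})_+)$, and induction gives $D_j\le2\rho$. Hence $C(s_{bk})\ge(b-2)\rho>1$, so $s_{bk}>4m$.

**Heavy labels are determined.** Let $\tau=\max_j\tau_j$. If $[4y-4,4y]$ contains two pointers, the equation for two consecutive ones reduces to $p_yw_y=\tau_j>0$. This determines $y$.

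Otherwise, some step gives $y$ weight one:

- If the interval contains no pointer, take the step that crosses it.
- If it contains one pointer $t$ with $t^y\le2$, take the step starting at $t$.
- If it contains one pointer $t$ with $t^y>2$, take the step ending at $t$.

In each of these cases $p_y\le\tau$. The set $H=\{y:p_y>\tau\}$ and its masses therefore depend only on $u$.

**A deficit identifies good labels.** For a step $(s,t)$ in block $j$,

$$\tau_j-(C(t)-C(s))=\sum_yp_y\big[w_y(s,t)-\kappa(t^y-2)+\kappa(s^y-2)\big].$$

Each bracket is at most $w_y(s,t)$. By (W1) and (W2), it can be positive only if $s^y<1<t^y<3$. Each step has at most one such label, and each label has at most one such step. Its contribution is at most $\min\{p_y,\tau\}$.

Let $B_j$ collect these labels over block $j$, and let $B_0=\emptyset$. Then $B_j$ depends only on $u$, and $|B_j|\le k$. With $\bar p_y=\min\{p_y,\tau\}$, inequality (6) gives $(D_j)_+\le\bar p(B_j)$. Choose $j$ with $\tau_j=\tau$ and put $B=B_{j-1}$. Then

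$$k\tau\le\rho+\bar p(B).\tag{7}$$

**The prediction.** If $|H|\ge k$, predict the $k$ heaviest labels, with regret zero. Otherwise, form a $k$-set $S$ by taking $H$, then labels of $B$ while room remains, and then arbitrary labels.

We have $\bar p(S)\ge\bar p(B)$. This is clear if $B\subseteq S$. If not, then $S\setminus B\subseteq H$, where $\bar p=\tau$, and $|S\setminus B|\ge|B\setminus S|$. Since $p(S)=\bar p(S)+\sum_y(p_y-\tau)_+$, inequalities (1) and (7) give

$$\sigma_k(p)-p(S)\le k\tau-\bar p(B)\le\rho.\qquad∎$$

Combining Theorems 1 and 3 gives two-sided bounds.

**Corollary 1.** *If $k\ge2$, $k+1$ is a prime power, $d\ge3k+2$ and $m>k(d+2)$, then*

$$\frac{k+1}{d+3}\le\varepsilon_k(m,d)\le\frac{k+1}{d-3k-1}.$$

*For such $k$, the number of outputs needed to guarantee defect at most $\rho\in(0,1)$ for every $m$ is $(k+1)/\rho+O(k)$.*

## 4. Conclusion

One convex loss can serve all small $k$ even when it has far fewer outputs than there are classes. Its top-$k$ defect is at most $(1+o(1))(k+1)/d$ for all $k=o(d)$. When $k+1$ is a prime power and there are enough classes, no convex loss designed for that $k$ has a smaller leading term.

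Two questions remain open. First, the bounds do not quite meet for other $k$. In the first such case, $k=5$, the optimal constant lies between $35/6$ and $6$. Second, our results concern population risk, as does the calibration theorem of [1]. The losses from Lemma 2 can be very badly conditioned, and we prove no bound on the cost of training or decoding. We do not know whether well-conditioned losses attain the same constant.
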